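# Recovering a Distribution Through Rolling Averages Rounded to the Nearest Integer

Claude

*Autonomous unpublished manuscript*

## Abstract

Daily measurements are often released only as rolling averages rounded to whole numbers. Corrections for such rounding usually require a parametric model or a fine rounding grid. We show that neither is needed. For independent observations with arbitrary distributions, constant or periodic over the window, two series of rounded rolling averages have the same law only if they coincide almost surely when the observations are coupled by their quantiles. Consequently, for every window length, the series determines the distribution of i.i.d. counts. For windows of length at least three, it determines every distribution on the real line whose support contains an interval longer than two rounding units. Both constants are best possible, and no moment or smoothness condition is imposed. The proof extracts from the series the spectral data of a vibrating string. For counts, we construct estimators from a single series of length $T$ that converge at rate $T^{-1/2}$ at every distribution. Overlap is essential: rounded averages over disjoint windows need not determine even the mean.

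## 1 Introduction

Rounding is usually regarded as an irreversible loss, to be either neglected or repaired with a model. Its effect on moments has been studied since Sheppard (1898), with exact formulas given by Janson (2006, 2025). Bai et al. (2009) estimate parametric models, including time series, from rounded data. Rásonyi (2016) identifies location–scale families and Gaussian autoregressions from quantized observations, and Kalavasis et al. (2026) characterize the convex partitions that identify a Gaussian mean. Nonparametric methods must add other structure, such as a model for the rounding error (Wang and Wertelecki, 2013), because independent rounded observations reveal only the mass of each rounding cell.

Rivera et al. (2021) studied a harsher situation, in which $n$ counts are averaged before being rounded. Write $[x]=\lfloor x+1/2\rfloor$. For a total $Y$, they derived the generating function and moments of the proxy $U=n[Y/n]$, showed that it can be badly biased, and developed likelihood corrections in parametric families. They left the calibration of rounding errors and the nonparametric estimation of the distribution of $Y$ as open problems.

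Their motivation was mortality after Hurricane Maria, for which officials released rounded averages of daily deaths. Surveillance data are now routinely published as rolling averages. With $X_t$ the observation on day $t$ and a known window length $n\ge2$, the public sees

$$V_t=[Y_t/n],\qquad Y_t=X_t+\dots+X_{t+n-1}.$$

How much can be learned about the distribution of $X_t$ from this series when nothing is assumed about its form?

We answer this exactly (Theorem 1). For counts, the whole distribution can be recovered, and at the parametric rate (Theorems 2 and 3). For continuous measurements, averaging three or more values before rounding preserves the shape of the distribution inside the cells, which rounding each value separately would destroy (Theorem 4). With disjoint windows, on the other hand, the nonparametric problem has no solution (Result 2). We know of no earlier identification theorem for a quantized moving average with an unrestricted input distribution.

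Several earlier ideas enter. The other terms in a window act like a dither (Gray and Stockham, 1993), except that here the dither's law is part of the unknown. The nested kernels we use are the bipartite threshold graph limits of Diaconis et al. (2008). Probing a hidden variable through its neighbours is standard in latent structure analysis (Allman et al., 2009), and Hankel matrices appear in blind deconvolution with discrete input (Gassiat and Gautherat, 1999). Our main tool is Krein's uniqueness theorem for strings (Kac and Krein, 1974). What we add is the appearance of strings in patterns of overlapping windows, and an induction that reconstructs a window one coordinate at a time. Theorem 1 can also be read as a scenery reconstruction theorem for threshold functions. For general Boolean functions observed along a simple random walk, reconstruction is impossible (Gross and Grupel, 2017).

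Section 2 states the general theorem and then treats counts and real-valued observations. Section 3 applies the results to a mean daily count and to excess deaths. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Properties of the Rounded Series $V_t$

Let $(W_t)_{t\in\mathbb Z}$ be independent and uniform on $(0,1)$. Any independent sequence can be realized as $X_t=Q_t(W_t)$, where $Q_t$ is a quantile function. We call the sequence *$n$-periodic* if $Q_{t+n}=Q_t$. This includes i.i.d. observations and, for $n=7$, arbitrary day-of-week effects. Two sequences built from the same $W_t$ are *quantile coupled*.

Fix a threshold $\theta$ and put $I_t=\mathbf 1\{Y_t\ge\theta\}$. When $\theta=n(v-\tfrac12)$ with $v\in\mathbb Z$, this is the observable indicator $\mathbf 1\{V_t\ge v\}$. A *window* is a set of $n$ consecutive times, so it contains one time of each residue modulo $n$. Thus $I_t$ is obtained by inserting the uniforms of its window, arranged by residue, into

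$$\Phi(w_1,\dots,w_n)=\mathbf 1\{Q_1(w_1)+\dots+Q_n(w_n)\ge\theta\}.\tag{1}$$

An *arc* $J$ is a nonempty set of cyclically consecutive residues. Write $\Phi(u,w)$, with $u$ the coordinates in $J$ and $w$ the others, and set

$$h_J(u)=\int\Phi(u,w)\,dw.$$

Let $\rho_J$ be the law of $h_J(u)$ for uniform $u$.

For a probability measure $\rho$ on $[0,1]$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\rho)$, and define

$$(Gf)(x)=\int\min(x,y)f(y)\,\rho(dy),\qquad g_0=1,\quad g_1(x)=x,\quad g_{k+1}=Gg_k\ \ (k\ge1).$$

A proper arc $J$ divides time into alternating blocks: *$J$-blocks*, with residues in $J$, and complementary blocks. Any two adjacent blocks form a window. Starting from a $J$-block $A_0$ and moving left, label the blocks $A_0,B_1,A_1,B_2,\dots$. Let $L_k$ be the product of the indicators $I_t$ of the $2k-1$ windows

$$A_0\cup B_1,\quad B_1\cup A_1,\quad\dots,\quad A_{k-1}\cup B_k,$$

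with $L_0=1$. Define $R_k$ in the same way, moving right. These products are observable, whereas $\xi=h_J(W_{A_0})$ is not.

**Lemma 1.** *Take $\rho=\rho_J$. Given all $W_t$ in or to the right of $A_0$, the conditional expectation of $L_k$ is $g_k(\xi)$. The mirror statement holds for $R_k$. In particular, $\operatorname E(L_kR_l)=\langle g_k,g_l\rangle$.*

The operator $G$ is the Green operator of a string with mass distribution $\rho$, fixed at $0$ and free at $1$.

**Lemma 2.** *Let $\rho$ be a probability measure on $[0,1]$.*

*(a) The numbers $a_k=\langle g_1,g_k\rangle$, $k\ge1$, determine $\rho$.*

*(b) The span of $\{g_k:k\ge1\}$ is dense in $L^2(\rho|_{(0,1]})$. The span of $\{g_k:k\ge0\}$ is dense in $L^2(\rho)$.*

Past reports can therefore stand in for any function of $\xi$ at the start of a window, and future reports can do the same at its end. Combining the two gives our main result.

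**Theorem 1.** *Let $n\ge2$, and let $(X_t)$ and $(\tilde X_t)$ be quantile coupled, $n$-periodic sequences of independent real random variables. For any $\theta\in\mathbb R$, if the processes $(\mathbf 1\{Y_t\ge\theta\})_t$ and $(\mathbf 1\{\tilde Y_t\ge\theta\})_t$ have the same law, then they are almost surely equal. Consequently, $(V_t)$ and $(\tilde V_t)$ have the same law if and only if*

$$\Big[\frac1n\sum_{i=1}^nQ_i(w_i)\Big]=\Big[\frac1n\sum_{i=1}^n\tilde Q_i(w_i)\Big]\quad\text{for almost every }w\in(0,1)^n.$$

The only undetectable changes of distribution are thus order-preserving changes of the data that never alter a single report.

For the rest of this section the $X_t$ are i.i.d. with law $P$. We call $P$ *recoverable* within a class of laws if every sequence $P_m$ in the class has the following property: when the finite-dimensional distributions of $(V_t)$ under $P_m$ converge to those under $P$, then $P_m\to P$ weakly. Taking a constant sequence shows that a recoverable law is identifiable.

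### 2.1 Count Case

**Theorem 2.** *For every $n\ge2$, every law on $\mathbb Z$ is recoverable within the class of all laws on $\mathbb Z$.*

#### 2.1.1 Nonparametric Estimator of $P$

For counts, meaning variables with values in $\{0,1,2,\dots\}$, the strings have finitely many masses and the inversion is explicit. Fix an integer $v$, put $I_t=\mathbf 1\{V_t\ge v\}$, and take $A_0=\{t,\dots,t+n-2\}$. With $Z=X_t+\dots+X_{t+n-2}$, we have

$$\xi=\Pr(V_t\ge v\mid Z),\qquad L_{k,t}=I_{t-1}\prod_{j=1}^{k-1}I_{t-jn}I_{t-jn-1}\quad(k\ge1).$$

Since $\xi=1$ for all large $Z$, the number $r$ of its positive values is finite. Define the observable quantities

$$a_k=\operatorname E(L_{k,t}I_t),\qquad b=(\operatorname EL_{k,t})_{k=1}^r,\qquad H_0=(a_{k+l-1})_{k,l=1}^r,\qquad H_1=(a_{k+l})_{k,l=1}^r.$$

**Lemma 3.** *The matrices $H_0$ and $H_1$ are positive definite. For $1\le i\le r$, the matrix $M_i$ with columns $(H_1^{-1}H_0)^se_1$, $s=1,\dots,i$, has rank $i$. Put*

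$$\gamma^{(i)}=M_i(M_i^{\mathsf T}H_0M_i)^{-1}M_i^{\mathsf T}b,\qquad D_t^{(i)}=\sum_{k=1}^r\gamma^{(i)}_kL_{k,t}.\tag{2}$$

*Then $\operatorname E(D^{(i)}_t\mid X_t,\dots,X_{t+n-1})$ is the indicator that $\xi$ takes one of its $i$ largest values.*

Weighting by these signed statistics lets us condition on the hidden sum $Z$. The last count in the window is then seen through a rounding grid with a known offset.

**Theorem 3.** *For every $n\ge2$ there are estimators $\hat F_T$ and $\hat\mu_T$, computed from $V_1,\dots,V_T$, such that for every count law $P$,*

$$\sup_x|\hat F_T(x)-P(X\le x)|=O_P(T^{-1/2}).$$

*If $\operatorname EX^2<\infty$, then $\sqrt T(\hat\mu_T-\operatorname EX)$ converges to a centered, possibly degenerate, normal law.*

### 2.2 Real-Valued Case

**Theorem 4.** *Let $n\ge3$. Every law whose support contains an interval of length greater than $2$ is recoverable within the class of all laws on $\mathbb R$. There is an estimator $\hat P_T$, computed from $V_1,\dots,V_T$, that almost surely converges weakly to $P$ for every such $P$.*

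After rescaling, the theorem applies to any rounding unit. For a law whose support contains a half-line, the unit can be arbitrarily large. Neither constant can be improved.

**Result 1.** *(a) For $n=2$, replacing each $X_t$ by $X_t+\frac14\cos(\pi X_t)$ changes no report. It changes the law of $X_t$ unless $X_t\in\mathbb Z+\frac12$ almost surely.*

*(b) For every $n$, the uniform laws on $(-\frac12,\frac32)$ and on $(0,1)$ give the same law of $(V_t)$.*

Even one bit per day is nearly enough.

**Corollary 1.** *If $n\ge3$ and $P$ has support $\mathbb R$, then the law of $(\mathbf 1\{Y_t\ge0\})_t$ determines $P$, among all laws on $\mathbb R$, up to a positive scale factor.*

For $n=2$, by contrast, all continuous symmetric laws give the same sign process (see Majumdar and Dhar, 2001).

## 3 Applications

We first write out the estimator of a mean daily count. We then ask how often an agency must publish for excess deaths to be estimable.

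### 3.1 Inference on a Mean Daily Count

Suppose every non-negative integer has positive probability, as in Poisson, negative binomial and zero-inflated models. Take $v=2$ in Lemma 3. Then $r=\lceil3n/2\rceil+1$, and the $i$ largest values of $\xi$ correspond to $Z\ge r-i$. For $0\le j<n$, the statistic $\Delta_{j,t}=D_t^{(r-j)}-D_t^{(r-j-1)}$ therefore has conditional expectation $\mathbf 1\{Z=j\}$. Hermite's identity $\sum_{j=0}^{n-1}[(j+x)/n]=x+\lfloor n/2\rfloor$, valid for integers $x$, gives

$$\operatorname EX=\sum_{j=0}^{n-1}\frac{\operatorname E(\Delta_{j,t}V_t)}{\operatorname E\Delta_{j,t}}-\Big\lfloor\frac n2\Big\rfloor.\tag{3}$$

This is an exact correction for rounding, and every expectation in (2) and (3) can be replaced by a time average of the reports. The bias formula of Rivera et al. (2021, Theorem 2) requires the generating function of the hidden total, whereas (3) uses only the law of the published series.

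### 3.2 Excess Deaths and the Reporting Schedule

Suppose daily deaths are independent, with one distribution of finite variance before an emergency and another after it. Given long rolling series of comparable lengths from the two periods, Theorem 3 makes $\hat\mu_{\rm after}-\hat\mu_{\rm before}$ a consistent, asymptotically normal estimator of daily excess deaths.

Now suppose only $V_1,V_{n+1},V_{2n+1},\dots$ are published. These are i.i.d., so they reveal only the law of $V_1$.

**Result 2.** *Let $n\ge2$.*

*(a) Choose $\phi>0$ with $p=\Pr\{\operatorname{Binomial}(n,\phi)\ge n/2\}<\frac12$, and put $\tau=p/(1-p)$. The count laws with generating functions*

$$f(z)=(1-\phi+\phi z)\Big(\frac{1-\tau}{1-\tau z^n}\Big)^{1/n},\qquad\tilde f(z)=\Big(\frac{(1-\tau)(1+\tau z^n)}{(1+\tau)(1-\tau z^n)}\Big)^{1/n}$$

*give the same law of $V_1$. Their means are $\phi+p/(1-2p)$ and $p+p/(1-2p)$.*

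*(b) Every negative binomial law with shape less than $1/n$ gives the same law of $V_1$ as some count law with a different mean.*

For $n=7$ and $\phi=0.2$, the means in (a) are about $0.236$ and $0.069$. No number of weekly reports can detect this more than threefold difference in mortality. For fixed $\phi<\frac12$ and $n\to\infty$, the means tend to $\phi$ and $0$. For counts with full support, one extra report per period removes the ambiguity.

**Corollary 2.** *Let $(X_t)$ be an $n$-periodic sequence of independent counts, each with support $\{0,1,2,\dots\}$. Suppose $V_t$ is published for $t$ in $m\ge2$ fixed residue classes modulo $n$, which divide each period into $m$ segments. Then the law of the published series determines the laws of the $m$ segment totals, among all $n$-periodic sequences of independent counts.*

Daily publication of a seven-day average thus determines all seven day-of-week distributions. For i.i.d. counts with full support, publication twice a week suffices, because the generating function of a segment total is a known power of the daily one.

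## 4 Discussion

Rounded rolling averages carry much more information than their marginal distribution suggests. Theorem 1 describes exactly what they lose. For i.i.d. counts, and for continuous laws under the sharp conditions of Theorem 4, they determine the whole distribution. The nonparametric estimator proposed as a goal by Rivera et al. (2021) therefore exists for rolling windows and cannot exist for disjoint ones.

The results are asymptotic. They do not repair the two isolated averages released after Hurricane Maria, and we have not studied finite-sample behavior. The Hankel matrices in (2) can be ill conditioned, and the variance will be large when the series rarely changes value. The rate in Theorem 3 is pointwise in $P$, and for $n\ge5$ it cannot be uniform. Indeed, under Bernoulli($\varepsilon$) counts all $T$ reports vanish with probability at least $1-2^nT\varepsilon^{\lceil n/2\rceil}$. Rates for continuous laws, efficient estimation, and averages with unequal weights remain open.

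## Appendix A: Proofs

### A.1 Proof of Lemma 1

For later use we work in a slightly larger class. Let $\mathcal T$ be the closure in $L^1((0,1)^n)$ of the functions (1). Each $\Phi\in\mathcal T$ is $\{0,1\}$-valued almost everywhere, and defines $I_t$, $h_J$ and $\rho_J$ as before.

For a function (1), the sets $\{w:\Phi(u,w)=1\}$ are nested as $u$ varies. Hence, for every proper arc $J$,

$$\int\Phi(u,w)\Phi(u',w)\,dw=\min\{h_J(u),h_J(u')\}\quad\text{for a.e. }(u,u').\tag{4}$$

Also, $h_{\{i\}}$ is nondecreasing for every residue $i$. Both properties pass to $L^1$ limits, so they hold throughout $\mathcal T$, the second after modification on a null set.

Put $\xi_j=h_J(W_{A_j})$. These variables are independent with law $\rho_J$. In $L_k$, each of $B_1,\dots,B_{k-1}$ occurs in two windows and $B_k$ occurs in one. Integrating out these blocks with (4) leaves

$$\min(\xi_0,\xi_1)\cdots\min(\xi_{k-2},\xi_{k-1})\,\xi_{k-1}.$$

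Integrating out $\xi_{k-1},\dots,\xi_1$ gives $g_k(\xi_0)$. The variables to the right of $A_0$ do not enter $L_k$. The same computation applies to $R_k$, and $L_k$ and $R_l$ are conditionally independent given $W_{A_0}$. ∎

### A.2 Proof of Lemma 2

We use the following form of Krein's theorem (Kac and Krein, 1974; see also Eckhardt and Kostenko, 2016, Sections 5–7).

> Let $\omega$ be a finite non-negative Borel measure on $[0,1)$. For $z\in\mathbb C$, let $\psi$ be a nonzero continuous function on $[0,1]$ with $\psi(1)=0$ that satisfies, for a constant $\psi'(0-)$,
> $$\psi(s)=\psi(0)+\psi'(0-)\,s-z\int_{[0,s)}(s-y)\psi(y)\,\omega(dy).$$
> Then $\psi$ is unique up to a factor, the ratio $-\psi(0)/\psi'(0-)$ is meromorphic in $z$, and this function determines $\omega$.

(a) Since $0\le g_k\le1$, the series $\eta=\sum_{k\ge1}z^{k-1}g_k$ converges uniformly on $[0,1]$ for $|z|<1$. It satisfies $\eta=g_1+zG\eta$ and $\eta(0)=0$. Since $g_{k+1}(1)=a_k$, we also have $\eta(1)=1+\sum_{k\ge1}a_kz^k$. The identity $\min(x,y)=y-(y-x)_+$ gives

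$$\eta(x)=\eta(1)-(1-x)-z\int(y-x)_+\eta(y)\,\rho(dy).$$

Let $\omega$ be the image of $\rho|_{(0,1]}$ under $y\mapsto1-y$. Then $\psi(s)=\eta(1-s)$ solves Krein's equation with $\psi'(0-)=-1$ and $\psi(1)=0$. The ratio in the theorem is therefore $1+\sum a_kz^k$ near $z=0$. This determines $\omega$, and the total mass then determines $\rho(\{0\})$.

(b) On $L^2(\rho|_{(0,1]})$ the operator $G$ is compact and self-adjoint. It is positive definite, because

$$\langle f,Gf\rangle=\int_0^1\Big(\int_{[s,1]}f\,d\rho\Big)^2ds.$$

The orthogonal complement of $\{g_k:k\ge1\}$ is $G$-invariant. If it is nonzero, it contains an eigenfunction $f=\lambda^{-1}Gf$ with $\lambda>0$. This equation provides a continuous version of $f$ on $[0,1]$. Since $\langle f,g_1\rangle=0$,

$$\lambda f(x)=-\int(y-x)_+f(y)\,\rho(dy)=-\int_x^1\int_{(s,1]}f\,d\rho\,ds.$$

Thus $f^*(x)=\sup_{[x,1]}|f|$ satisfies $\lambda f^*(x)\le\int_x^1f^*(s)\,ds$. Gronwall's inequality gives $f=0$, a contradiction. Finally, $g_k(0)=0$ for $k\ge1$, so adjoining $g_0$ accounts for a possible atom at $0$. ∎

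### A.3 Proof of Theorem 1

We prove that if $\Phi,\tilde\Phi\in\mathcal T$ give the same law of $(I_t)$, then $\Phi=\tilde\Phi$ almost everywhere.

By Lemma 1, the law of $(I_t)$ determines $a_k=\operatorname E(L_kR_1)$ for every proper arc $J$. Lemma 2(a) gives $\rho_J=\tilde\rho_J$. The associated functions $g_k^J$ are therefore common to $\Phi$ and $\tilde\Phi$.

We show by induction on $|J|$ that $h_J=\tilde h_J$ almost everywhere for every arc. For $|J|=n$ this is the claim. For $|J|=1$, both functions are nondecreasing and have law $\rho_J$, so both equal its quantile function.

Every longer arc has the form $K=\{i\}\cup J$, where $J$ is a proper arc and $i$ is the residue just before it. Consider a window that begins with a $J$-block. Its last time has residue $i$. Let $I$ be the indicator of this window. Attach the leftward product $L_k$ for the arc $J$ to its initial block, and the rightward product $R_l$ for the arc $\{i\}$ to its last time. Given the uniforms in the window, these two products are independent. By Lemma 1,

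$$\operatorname E(L_k\,I\,R_l)=\iint g_k^J(h_J(u))\;h_K(u,s)\;g_l^{\{i\}}(h_{\{i\}}(s))\,du\,ds.\tag{5}$$

Let $\mathcal H_J\subset L^2((0,1)^J)$ be the closed subspace of functions of $h_J$, and define $\mathcal H_{\{i\}}$ likewise. By induction, these spaces and the two outer factors in (5) are the same for $\Phi$ and $\tilde\Phi$. The left side of (5) is also the same. Lemma 2(b) then shows that

$$h_K-\tilde h_K\ \perp\ \mathcal H_J\otimes\mathcal H_{\{i\}}.\tag{6}$$

On the other hand, if $f\perp\mathcal H_J$, then (4) gives

$$\int\Big(\int f(u)\Phi(u,w)\,du\Big)^2dw=\iint f(u)f(u')\min\{h_J(u),h_J(u')\}\,du\,du'=0.$$

Integrating out the coordinates outside $K$, we get $\int f(u)h_K(u,s)\,du=0$ for almost every $s$. The same argument applies to the arc $\{i\}$. Hence $h_K\in\mathcal H_J\otimes\mathcal H_{\{i\}}$, and likewise for $\tilde h_K$. With (6), this gives $h_K=\tilde h_K$ and completes the induction.

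Applying the result to each threshold $\theta=n(v-\frac12)$ proves the assertion about $(V_t)$. Its converse is immediate. ∎

We will also need the following consequence.

**Stability.** *If $\Phi_m,\Phi\in\mathcal T$ and the finite-dimensional distributions of $(I_t)$ under $\Phi_m$ converge to those under $\Phi$, then $\Phi_m\to\Phi$ in $L^1$.*

Indeed, averaging a coordinatewise monotone $[0,1]$-valued function over grid cubes of side $1/N$ changes it by at most $n/N$ in $L^1$. So $\mathcal T$ is compact. The probability of a word of length $k$ is $k$-Lipschitz in $\Phi$. Every limit point of $\Phi_m$ therefore gives the same process law as $\Phi$, and so equals $\Phi$.

### A.4 Proof of Theorem 2

The first step applies to arbitrary real laws. Suppose the finite-dimensional distributions of $(V_t)$ under $P_m$ converge to those under $P$. For integers $k$,

$$P_m(X\ge k)^n\le P_m(V_1\ge k),\qquad P_m(X\le-k)^n\le P_m(V_1\le-k),$$

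so $(P_m)$ is tight. Pass to a subsequence with weak limit $\tilde P$. Its quantile functions converge almost everywhere to $\tilde Q$. It suffices to show that $\tilde P=P$.

Let $\theta\in n(\mathbb Z+\frac12)$. Under the quantile coupling, on the event that $Y_1-\theta$ and $\tilde Y_1-\theta$ have strictly opposite signs, almost surely $\Phi_m\ne\Phi$ for all large $m$. By stability, this event is null. Let $\Gamma\subset\mathbb R^2$ be the support of the law of $(Q(W_1),\tilde Q(W_1))$. Having strictly opposite signs is an open condition, so

$$\Big(\sum_{i=1}^nx_i-\theta\Big)\Big(\sum_{i=1}^ny_i-\theta\Big)\ge0\quad\text{whenever }(x_i,y_i)\in\Gamma,\ \ \theta\in n(\mathbb Z+\tfrac12).\tag{7}$$

For laws on $\mathbb Z$, we have $\Gamma\subset\mathbb Z^2$. Taking all $n$ points in (7) equal to $(x,y)$ shows that no half-integer separates $x$ and $y$. Hence $x=y$ on $\Gamma$, and $\tilde P=P$. ∎

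### A.5 Proof of Lemma 3

Let $\rho$ be the law of $\xi$, with positive atoms $x_1<\dots<x_r$. By Lemma 2(b) and the Cayley–Hamilton theorem, $g_1,\dots,g_r$ form a basis of $L^2(\rho|_{(0,1]})$. By Lemma 1 and the self-adjointness of $G$,

$$(H_0)_{kl}=\langle g_k,g_l\rangle,\qquad(H_1)_{kl}=\langle g_k,Gg_l\rangle,\qquad b_k=\langle g_k,1\rangle.$$

Both matrices are therefore positive definite, and $G^{-1}$ has matrix $H_1^{-1}H_0$ in this basis.

In the basis of point indicators, $G$ is the matrix $(\min(x_j,x_k))$ times a positive diagonal matrix. The inverse of $(\min(x_j,x_k))$ is tridiagonal, with off-diagonal entries $-1/(x_{j+1}-x_j)\ne0$. Moreover, $G^{-1}g_1$ is a positive multiple of $\mathbf 1_{\{x_r\}}$. It follows that $G^{-1}g_1,\dots,G^{-i}g_1$ form a basis of the functions supported on the $i$ largest atoms.

Formula (2) gives the coordinates of the orthogonal projection of $1$ onto that space. This projection is the indicator of those atoms. Since each $g_k$ with $k\ge1$ vanishes at $0$, Lemma 1 completes the proof. ∎

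### A.6 Proof of Theorem 3

**Step 1: exact formulas.** Choose a finite set $\mathcal A$ of atoms of $P$ representing all residues modulo $n$ that occur in its support. Put $\ell=\min\mathcal A$, and let $d$ be the greatest common divisor of $n$ and the elements of $\mathcal A-\ell$. Then $X\in\ell+d\mathbb Z$ almost surely.

Modulo $n$, the iterated sumsets of $\mathcal A-\ell$ grow strictly until they fill the subgroup generated by $d$. We can therefore choose $z_1,\dots,z_{n/d}$, each a sum of $n-1$ elements of $\mathcal A$, that represent all the residues in $(n-1)\ell+d\mathbb Z$.

Call an integer $z$ a *cut* if $[(z+1+x)/n]>[(z+x)/n]$ for some $x\in\mathcal A$. The cuts form a nonempty union of residue classes modulo $n$. For a cut $z$, fix such an $x$ and use the level $v=[(z+1+x)/n]$. Write $X=X_{t+n-1}$. Then $V_t\ge v$ means $Z+X\ge z+1+x$, so

$$\xi\ge P(X\ge x)\ \text{ if }Z>z,\qquad\xi\le P(X>x)\ \text{ if }Z\le z.$$

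As $x$ is an atom, $\{Z>z\}$ is the event that $\xi$ takes one of its $i$ largest positive values, for some $i\ge0$. Lemma 3 supplies a statistic whose conditional expectation is $\mathbf 1\{Z>z\}$. If $i=0$, we use the zero statistic.

Let $z_j^-<z_j\le z_j^+$ be consecutive cuts, and let $\Delta_{j,t}$ be the statistic for $z_j^-$ minus the statistic for $z_j^+$. Its conditional expectation is $\mathbf 1\{z_j^-<Z\le z_j^+\}$. This event has positive probability, since it contains $\{Z=z_j\}$. On it, $V_t=[(z_j+X)/n]$, since there is no intervening cut. By the independence of $Z$ and $X$,

$$\operatorname E\,\psi\big([(z_j+X)/n]\big)=\frac{\operatorname E\{\Delta_{j,t}\,\psi(V_t)\}}{\operatorname E\Delta_{j,t}}\tag{8}$$

whenever $\psi(V_t)$ is integrable.

For $x\in\ell+d\mathbb Z$, the integer intervals $(z_j+x,z_j+x+d]$ partition the residues modulo $n$. Increasing $x$ by $d$ therefore raises exactly one of the numbers $[(z_j+x)/n]$, and raises it by one. For that index $j$,

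$$P(X\le x)=P\big([(z_j+X)/n]\le[(z_j+x)/n]\big).\tag{9}$$

Summing the increments also gives

$$X=\ell+d\sum_{j=1}^{n/d}\big([(z_j+X)/n]-[(z_j+\ell)/n]\big).\tag{10}$$

**Step 2: estimation within a model.** Every threshold $z+1+x$ used above is at most $c=n(1+\max\mathcal A)$. Capping the counts at $c$ therefore does not change the corresponding $\xi$. Let $\mathcal B$ be the support of $\min(X,c)$. The ties and zeros among the values of $\xi$ depend only on $\mathcal B$, and so do the integers $r$ and $i$ for each cut.

Hence the same formulas hold throughout the model $\mathcal M(\mathcal A,\mathcal B,q)$. For a positive integer $q$, this model consists of the count laws concentrated on $\mathcal A+n\mathbb Z$ under which $\min(X,c)$ lies in $\mathcal B$ and takes each value in $\mathcal B$ with probability at least $1/q$. Here $\mathcal A\subset\mathcal B\subset\{0,\dots,c\}$.

Within a model, define $\hat F_T$ and $\hat\mu_T$ from (2) and (8)–(10), replacing expectations by time averages. Extend $\hat F_T$ as a step function, and use the value zero if a required inverse does not exist.

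The estimator $\hat\mu_T$ is a rational function of finitely many averages of $L_{k,t}$, $L_{k,t}I_t$ and $L_{k,t}V_t$. By Lemma 3 and the positivity of $\operatorname E\Delta_{j,t}$, this function is smooth at the true expectations. The summands are stationary and finitely dependent, and they are square integrable when $\operatorname EX^2<\infty$. The central limit theorem of Hoeffding and Robbins (1948) and the delta method give asymptotic normality.

For $\hat F_T$, the finitely many coefficients and denominators involve only bounded summands, so they are always estimated at rate $T^{-1/2}$. The averages of $L_{k,t}\mathbf 1\{V_t\le y\}$ converge at this rate uniformly in $y$. To see this, split time into finitely many i.i.d. subsequences. Then apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable that equals $V_t$ if $L_{k,t}=1$ and $+\infty$ otherwise. This proves the bound on $\hat F_T$ within a model.

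**Step 3: choosing the model.** There are countably many nonempty models. Each is closed under weak convergence, and together they contain every count law. Enumerate them.

Enumerate also the finite integer words, so that the $k$th has length at most $k$. Let $\Psi_k(P)$ be the probability that $(V_1,V_2,\dots)$ begins with the $k$th word. Let $\hat\Psi_k$ be its number of occurrences in $V_1,\dots,V_T$, divided by $T$. Use the norm $\|\Psi\|=\sum_k2^{-k}|\Psi_k|$. The bias of $\hat\Psi_k$ is at most $k/T$ and its variance is at most $2(k+n)/T$. Thus

$$\operatorname E\|\hat\Psi-\Psi(P)\|=O(T^{-1/2}).$$

Select the first model whose image under $\Psi$ is within $T^{-1/4}$ of $\hat\Psi$, or the first model of the list if there is none. By Theorem 2, a closed model that does not contain $P$ has its image at positive distance from $\Psi(P)$. Only finitely many models precede the first one containing $P$, so that one is selected with probability tending to one. The conclusions of Step 2 therefore hold for the selected estimators. ∎

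### A.7 Proof of Theorem 4

**Step 1: a functional equation.** Let $n\ge3$, and let $\varphi$ be nondecreasing on $(-\delta,2\delta)$. Suppose that

$$\Big(\sum_{i=1}^nx_i\Big)\Big(\sum_{i=1}^n\varphi(x_i)\Big)\ge0$$

for all $x_i$ in this interval. We claim that $\varphi(x)=\lambda x$ for some $\lambda$.

If $\sum x_i=0$ and some $x_i$ is a continuity point of $\varphi$, then moving that point in both directions gives $\sum\varphi(x_i)=0$. Now take any $x\in(-\delta,2\delta)$. There are only countably many discontinuities and $n-1\ge2$, so we can choose continuity points $x_2,\dots,x_n$ near $-x/(n-1)$ with sum $-x$. Since $x_3$ is a continuity point,

$$\varphi(x+\varepsilon)+\varphi(x_2-\varepsilon)+\varphi(x_3)+\dots+\varphi(x_n)=0$$

for all small $\varepsilon$. Hence $\varphi$ is continuous at $x$.

It follows that $\sum\varphi(x_i)=0$ whenever $\sum x_i=0$. In particular $\varphi(0)=0$, and $\varphi(x)+\varphi(y)+\varphi(-x-y)=0$ whenever the three points lie in the interval. So $\varphi$ is odd, additive and continuous on $(-\delta,\delta)$, and hence linear there. The identity $\varphi(x)=-2\varphi(-x/2)$ extends linearity to $[\delta,2\delta)$.

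**Step 2: recoverability.** Take $\tilde P$ and $\Gamma$ as in A.4, so that (7) holds. Let $S$ be a bounded open interval of length greater than $2$ in the support of $P$.

Each $x\in S$ is the first coordinate of a point of $\Gamma$. Indeed, there are points $(Q(w),\tilde Q(w))\in\Gamma$ with $Q(w)\to x$. These $w$ stay away from $0$ and $1$, because $P$ has mass on both sides of $x$, so $\tilde Q(w)$ stays bounded. Choose $\varphi(x)$ with $(x,\varphi(x))\in\Gamma$. Any two points of $\Gamma$ satisfy $(x-x')(y-y')\ge0$, so $\varphi$ is nondecreasing.

Let $\kappa$ be a half-integer nearest the midpoint of $S$. Condition (7) is invariant under $\Gamma\mapsto-\Gamma$. We may therefore assume that $S\supset(\kappa-\delta,\kappa+2\delta)$ for some $\delta>\frac12$. Step 1, applied with $\theta=n\kappa$, gives $\varphi(\kappa+x)=\kappa+\lambda x$ for $x\in(-\delta,2\delta)$. Taking equal points and $\theta=n(\kappa+1)$ in (7) gives $(x-1)(\lambda x-1)\ge0$ for $x$ near $1$. Hence $\lambda=1$.

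Now let $(x,y)$ be any point of $\Gamma$. Sums of $n-1$ points of $(\kappa-\delta,\kappa+2\delta)$ fill an open interval of length $3\delta(n-1)>n$. This interval contains $\theta-x$ for some $\theta\in n(\mathbb Z+\frac12)$. Apply (7) to $(x,y)$ and $n-1$ such points with sum $\theta-x+\varepsilon$. We obtain $\varepsilon(y-x+\varepsilon)\ge0$ for small $\varepsilon$ of either sign. Thus $y=x$, and $\tilde P=P$.

**Step 3: estimation.** Use $\Psi$ and $\hat\Psi$ from A.6. Enumerate the finitely supported laws with rational atoms and weights. Let $\hat P_T$ be the first that minimizes $\|\Psi(\cdot)-\hat\Psi\|$ to within $1/T$.

The images of these laws approximate $\Psi(P)$. Replacing $X_t$ by $\lceil NX_t\rceil/N$ leaves any given report unchanged for all large $N$, because $[\,\cdot\,]$ is right-continuous. The resulting law can then be approximated in total variation. Therefore

$$\|\Psi(\hat P_T)-\Psi(P)\|\le2\|\hat\Psi-\Psi(P)\|+1/T.$$

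The right side tends to zero almost surely by the ergodic theorem, and Step 2 gives $\hat P_T\to P$. ∎

### A.8 Proof of Result 1

(a) The map $\varphi(x)=x+\frac14\cos\pi x$ is strictly increasing and satisfies $\varphi(\theta-x)=\theta-\varphi(x)$ for every odd integer $\theta$. Hence $x+y\ge\theta$ if and only if $\varphi(x)+\varphi(y)\ge\theta$, and the reports are unchanged. The map preserves each rounding cell, and $\sin\pi\varphi(x)>\sin\pi x$ unless $x\in\mathbb Z+\frac12$. Taking expectations shows that the law changes.

(b) The map $x\mapsto\frac12+\frac12(x-\frac12)$ carries the first law to the second and preserves the event $\{Y_t\ge n/2\}$. Under both laws, $V_t$ is the indicator of this event. ∎

### A.9 Proof of Corollary 1

If $\tilde P$ gives the same sign process, Theorem 1 yields the inequality in (7) with $\theta=0$. Select $\varphi$ on $\mathbb R$ as in Step 2 of A.7. Step 1 of A.7 applies for every $\delta$, so $\varphi(x)=\lambda x$ with $\lambda\ge0$. Monotonicity forces $\Gamma$ to be the graph of this function. Finally, $\lambda\ne0$ because $\Pr(\tilde Y_1<0)=\Pr(Y_1<0)>0$. ∎

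### A.10 Proof of Result 2

(a) The functions $-\log(1-\tau z^n)$ and $\log\{(1+\tau z^n)/(1-\tau z^n)\}$ have non-negative Taylor coefficients. So $f$ and $\tilde f$ are probability generating functions.

Under $f$, we have $Y_1=B+nN$, where $B$ is Binomial$(n,\phi)$ and $N$ is an independent geometric variable with mean $\tau/(1-\tau)=p/(1-2p)$. Thus $V_1=N+\mathbf 1\{B\ge n/2\}$ has generating function

$$\frac{(1-\tau)(1+\tau z)}{(1+\tau)(1-\tau z)}.$$

Under $\tilde f$, the total is a multiple of $n$, and $V_1=Y_1/n$ has this same generating function. The means follow.

(b) The total is negative binomial with shape less than one, so the ratios of its consecutive probabilities are strictly increasing. Move a small mass between two adjacent totals in the same rounding cell. The ratios remain increasing, the law of $V_1$ is unchanged, and the mean changes. A positive mass function on $\{0,1,\dots\}$ with nondecreasing ratios is infinitely divisible (Warde and Katti, 1971). The modified law is therefore that of a sum of $n$ i.i.d. counts. ∎

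### A.11 Proof of Corollary 2

The segment totals form an $m$-periodic independent sequence, and each published $Y_t$ is a sum of $m$ consecutive terms of it. Couple these totals by quantiles with those of a competing sequence. Apply the first part of Theorem 1, with window length $m$, at each threshold $n(v-\frac12)$.

For segment $i$ and each integer $x\ge0$, let $\varphi_i(x)$ be any value of the competing total that occurs together with $x$ with positive probability. Then

$$\Big[\frac1n\sum_{i=1}^mx_i\Big]=\Big[\frac1n\sum_{i=1}^m\varphi_i(x_i)\Big]\quad\text{for all integers }x_1,\dots,x_m\ge0.$$

Given $i$ and $x_i$, choose the other coordinates so that $y=\sum_jx_j$ is the largest total in its rounding cell. Increasing $x_i$ by one raises the left side, so $\varphi_i(x_i+1)>\varphi_i(x_i)$. Since $\varphi_i(0)\ge0$, we get $\varphi_i(x)\ge x$ for all $i$ and $x$. For the same choice of coordinates, the display gives $\sum_j\varphi_j(x_j)\le y$. Hence $\varphi_i(x_i)=x_i$, and the coupled totals agree almost surely. ∎

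## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 3099–3132.

Bai, Z., Zheng, S., Zhang, B. and Hu, G. (2009). Statistical analysis for rounded data. *J. Statist. Plann. Inference* 139, 2526–2542.

Diaconis, P., Holmes, S. and Janson, S. (2008). Threshold graph limits and random threshold graphs. *Internet Math.* 5, 267–320.

Eckhardt, J. and Kostenko, A. (2016). The inverse spectral problem for indefinite strings. *Invent. Math.* 204, 939–977.

Gassiat, E. and Gautherat, E. (1999). Speed of convergence for the blind deconvolution of a linear system with discrete random input. *Ann. Statist.* 27, 1684–1705.

Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 805–812.

Gross, R. and Grupel, U. (2017). Indistinguishable sceneries on the Boolean hypercube. arXiv:1701.07667.

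Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. *Duke Math. J.* 15, 773–780.

Janson, S. (2006). Rounding of continuous random variables and oscillatory asymptotics. *Ann. Probab.* 34, 1807–1826.

Janson, S. (2025). Rounding of discrete variables. arXiv:2504.06601.

Kac, I. S. and Krein, M. G. (1974). On the spectral functions of the string. *Amer. Math. Soc. Transl.* (2) 103, 19–102.

Kalavasis, A., Mehrotra, A., Zampetakis, M., Zhou, F. and Zhu, Z. (2026). Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341.

Majumdar, S. N. and Dhar, D. (2001). Persistence in a stationary time series. *Phys. Rev. E* 64, 046123.

Rásonyi, M. (2016). On the identification of random variables from quantized observations. arXiv:1608.04697.

Rivera, R., Cortés-Cubero, A., Almodóvar-Rivera, I. and Rolke, W. (2021). Estimating counts through an average rounded to the nearest non-negative integer and its theoretical & practical effects. arXiv:2107.01618.

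Sheppard, W. F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. *Proc. London Math. Soc.* 29, 353–380.

Wang, B. and Wertelecki, W. (2013). Density estimation for data with rounding errors. *Comput. Statist. Data Anal.* 65, 4–12.

Warde, W. D. and Katti, S. K. (1971). Infinite divisibility of discrete distributions, II. *Ann. Math. Statist.* 42, 1088–1090.
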